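# Smoothed Policy Iteration: From Newton's Method to $\sqrt{\log m}$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's policy iteration usually stops after a few iterations, almost regardless of the size of the problem. For a fixed discount factor and $m$ state-action pairs, the known bounds are linear in $m$ in the worst case and logarithmic in $m$ under randomly perturbed rewards. We ask "*how many iterations are really needed under perturbed rewards, and when does a warm start reduce that number?*" Treating the algorithm as Newton's method, we show that an error survives many iterations only by passing through many distinct, nearly optimal actions. Under Gaussian perturbation of the rewards, the number of iterations is then $\widetilde O(H)\sqrt{\log m}$ on every Markov decision process and turn-based stochastic game with effective horizon $H$. For rewards with bounded densities and boundedly many actions per state, the expected error after $k$ iterations is $e^{-\Omega(k^2)}$, uniformly in the number of states. Both bounds are tight, the first up to logarithmic factors in $H$. We also determine how the count depends on the accuracy of a warm start.

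## 1. Introduction

Policy iteration (PI; Howard, 1960) is a standard exact method for Markov decision processes (MDPs). Its iteration count has long been observed to depend very little on the number of states (Santos & Rust, 2004). The usual explanation is that PI is Newton's method (Puterman & Brumelle, 1979). In a finite MDP, however, the Jacobian is piecewise constant. Newton theory then gives a neighborhood of fast convergence that shrinks with the smallest action gap, and so with the size of the problem.

Wang, Lin & Zhang (2023) treat warm-start actor-critic as a randomly perturbed Newton method and seek superlinear convergence of the *expected* error, assuming a Hölder continuous Jacobian. We bring their focus on warm starts and expected error to smoothed analysis (Spielman & Teng, 2004), where the randomness lies in the instance. Perturbing the rewards makes the Jacobian continuous on average, so no continuity assumption is needed. Our question is:

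> *What is the smoothed iteration complexity of discounted policy iteration, and when does a warm start reduce it?*

The answer has two parts.

**(1) We trace the Newton remainder through the iterations.** For every choice of rewards, the error at a state is bounded by the probability that a short walk meets many distinct, nearly optimal actions. Under perturbation each of these actions costs a separate small factor.

**(2) We derive upper bounds and matching lower bounds.** Let $H=1/(1-\gamma)$, let $\sigma$ be the noise level, and let the starting policy have error at most $\Delta\le\sigma$. For large $m$ and $\Delta\ge\sigma m^{-a(\gamma)}$, the smoothed number of iterations is

$$\widetilde\Theta(H)\cdot\Psi,\qquad \Psi:=\frac{\log m}{\sqrt{\log m}+\log(\sigma/\Delta)},$$

where $\widetilde\Theta$ hides only powers of $\log H$. From an arbitrary start, with $\sigma$ fixed, it is $\widetilde\Theta(H)\sqrt{\log m}$.

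*Table 1. Iteration bounds for Howard's rule.*

| Source | Model | Bound |
|---|---|---|
| Scherrer (2016) | worst case | $O(mH\log H)$ |
| Contraction and isolation | smoothed | $O(H\log(mH/\sigma))$ |
| **Theorem 4.1** | smoothed | $O(H\sqrt{\log H\log m}+H\log(H/\sigma))$ |
| **Theorem 4.4** | smoothed, large $m$ | $\Omega(H\sqrt{\log m}/\log^6H)$ |
| **Corollary 4.5** | worst case | $\Omega(mH/\log^6H)$ |

**Related Work. (Worst-case analysis)** Ye (2011) proved that PI is strongly polynomial for a fixed discount. Hansen, Miltersen & Zwick (2013), Akian & Gaubert (2013) and Scherrer (2016) sharpened the bound, the first two also for games. Proposition 3.1 is a state-by-state version of their action-elimination argument. Exponential lower bounds are due to Friedmann (2009) and Fearnley (2010), and to Hollanders, Delvenne & Jungers (2012) for discounts close to one. Our counter borrows the deceleration lane and the slowly switching bits of those constructions. Its new feature is a horizon almost equal to its running time.

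**(Smoothed analysis)** Christ & Yannakakis (2023) prove subexponential smoothed lower bounds for Howard's rule under the total and average reward criteria. Loff & Skomra (2026) give a smoothed analysis of variants of PI and value iteration for deterministic games. For a fixed discount, the best bound we know combines $\gamma$-contraction with an isolation estimate for the smallest gap (cf. Beier & Vöcking, 2006). That argument applies equally to value iteration.

**(Policy iteration as Newton's method)** Bertsekas (2022) and Gargiani et al. (2022) develop the local Newton theory. Farahmand (2011) shows that one greedy step raises the error to a power above one when small gaps are rare. From Wang et al. (2023) we take the focus on expected error, and the Jacobian-difference inequality in Section 2.1 parallels their error recursion. Our proofs do not rely on their theorems.

## 2. Background

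**Markov Decision Processes and Games.** There are $m\ge2$ actions in total. Action $x$ is owned by a state $s(x)$, and has reward $r(x)$ and transition distribution $P_x$. Every state owns at least one action and belongs to Max or to Min. An MDP is a game without Min states. We take $\gamma\in[1/2,1)$ and set

$$H=\frac1{1-\gamma},\qquad L=\lceil H\log(2H)\rceil,\qquad\text{so that }\gamma^LH\le\tfrac12 .$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Value Functions.** A profile $\pi$ selects one action per state and has value $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. It is a *policy* if Min's part is a best response to Max's part.

**Bellman Operator.** At each state, $\mathcal Tv$ is the maximum (for Max) or minimum (for Min) of $r(x)+\gamma P_xv$. Let $v^*$ be its fixed point. The *gap* of an action is

$$g(x)=|r(x)+\gamma P_xv^*-v^*(s(x))|,$$

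and $\pi^*$ denotes a profile of zero-gap actions.

**Policy Iteration.** Given $\pi_k$, Max chooses actions greedy for $v^{\pi_k}$ at all its states, and Min best-responds. This gives $\pi_{k+1}$. The error is $e_k=v^*-v^{\pi_k}$, and the iteration count is the first $k$ with $e_k=0$. Let $K(\Delta)$ be the largest count over all runs with $\|e_0\|_\infty\le\Delta$, and let $K=K(\infty)$. In particular, the starting policy may depend on the realized rewards.

### 2.1 Policy Iteration as Newton's Method

Let $J_\pi=I-\gamma P_\pi$. Set $u_k(s)=g(\pi_k(s))$ at Max states and $u_k(s)=0$ at Min states. In an MDP, a PI step is a Newton step for $v-\mathcal Tv=0$ with Jacobian $J_{\pi_{k+1}}$, and

$$e_{k+1}=J_{\pi_{k+1}}^{-1}u_{k+1},\qquad u_{k+1}\le(J_{\pi_{k+1}}-J_{\pi^*})e_k .$$

Thus $u_{k+1}$ is the Newton remainder. It is supported on states that own a suboptimal action of small gap.

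We use the following relations, which also hold for games (Appendix A). Let $\omega_k$ agree with $\pi^*$ at Max states and with $\pi_k$ at Min states. Then

$$0\le e_{k+1}\le\min\{e_k,\ \gamma P_{\omega_k}e_k\},\qquad u_k\le e_k\le J_{\pi_k}^{-1}u_k,\qquad g(\pi_k(s))\le\|e_k\|_\infty. \tag{1}$$

### 2.2 An Illustrative Example of Error Propagation

Take states $1,\dots,k$ and a sink $0$. At state $i$, the optimal action moves to $i-1$, and a second action with gap $g_i$ moves to the sink. Start with the second action everywhere. If $0<g_i<\gamma g_{i-1}$ for all $i\ge2$, state $i$ cannot switch before state $i-1$, so PI takes $k$ iterations.

For random gaps this pattern has probability roughly $\gamma^{k^2/2}$. Among $m/k$ independent copies, one therefore expects a run of order $\sqrt{\log m}$. We will show that no transition structure delays PI by a larger order in $m$.

## 3. Characterization of the Newton Remainder

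Fix $\delta>0$ and call an action *marked* if $0<g(x)\le\delta$. A walk is *admissible* if it plays only actions of gap at most $\delta$. It may be randomized and history dependent, and it may know all rewards. Define

$$W_{j,T}(s)=\sup_{\text{admissible walks from }s}\Pr(\text{the first $T$ states visited own at least $j$ distinct marked actions}).$$

This quantity depends on the rewards, but not on the run of PI.

### 3.1 Propagation of the Remainder

**Proposition 3.1 (Error Propagation).** *For any rewards, any run with $\|e_0\|_\infty\le\delta$, any state $s$ and any integers $j\ge1$, $t\ge0$,*

$$e_{(j-1)L}(s)\le H\delta\left(W_{j,\,jL+t}(s)+2^je^{-t/(2H)}\right).$$

It matters that the $j$ actions are distinct. A single small gap may influence many iterations, but its improbability can be used only once. Taking $j=m+1$ and $t\to\infty$ recovers the known worst-case bound $K\le mL$. The proof is in Appendix B.

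### 3.2 Marked Actions under Random Rewards

We consider two noise models. In both, the transitions are arbitrary and fixed in advance.

**Assumption 3.2 (Bounded Densities).** The rewards are independent, lie in $[-1,1]$ and have densities at most $\phi$. Each state owns at most $A$ actions, where $A\ge2$.

**Assumption 3.3 (Gaussian Perturbation).** The rewards are independent, with $r(x)\sim N(\bar r(x),\sigma^2)$, $|\bar r(x)|\le1$ and $0<\sigma\le1$.

**Proposition 3.4 (Marked Actions Are Hard to Collect).** *Let $\ell=\log(4m^3)$.*

*(a) Under Assumption 3.2, $\mathbf E\,W_{j,T}(s)\le A^T(AT\phi\delta)^j$.*

*(b) Under Assumption 3.3, there is an event $\mathcal E$ of probability at least $1-me^{-\ell}$ such that, for every $\delta\le\sigma/(2\sqrt\ell)$,*

$$\mathbf E[W_{j,T}(s)\mathbf 1_{\mathcal E}]\le\left(CjT^2\ell^{3/2}\delta/\sigma\right)^j .$$

Part (b) allows any number of actions per state. It also avoids the factor $A^T$, which is what gives the correct dependence on $H$ below. The proof is in Appendix C.

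## 4. The Impact of Random Perturbation on Warm-Start Policy Iteration

### 4.1 Upper Bound on the Number of Iterations

Both results of this subsection hold for MDPs and for games. They are proved in Appendix D.

**Case 1: Gaussian Perturbation.**

**Theorem 4.1.** *Under Assumption 3.3,*

$$K\le CH\left(\sqrt{\log H\,\log m}+\log(H/\sigma)\right)$$

*with probability at least $1-m^{-2}$, and also in expectation. For $m\ge m_0(\gamma)$ and each $\Delta\in(0,\sigma]$, with probability at least $1-m^{-2}$,*

$$K(\Delta)\le C\,H\log H\cdot\Psi .$$

**Case 2: Bounded Densities.**

**Theorem 4.2.** *Under Assumption 3.2, there are $c',C'>0$ depending only on $\gamma,A,\phi$ such that, for every state $s$ and every $k$,*

$$\mathbf E\Big[\max_{\text{runs}}e_k(s)\Big]\le C'e^{-c'k^2}.$$

*Moreover, $\mathbf EK\le C'\sqrt{\log m}$.*

Thus PI converges superlinearly from every start, at a rate independent of the number of states.

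### 4.2 Lower Bound on the Number of Iterations

The chain of Section 2.2 uses one unlikely gap per iteration. To match the factor $H$, we need a few gaps to produce nearly $H$ iterations.

**Proposition 4.3 (Slow Gadget).** *There is a total-reward MDP with $b\le C\log^3H$ actions, whose transition rows $Q_x$ have mass at most $\gamma^2$, and a suboptimal policy $\pi^\circ$, with the following properties.*

1. *From $\pi^\circ$, PI takes $\kappa\ge cH/\log^3H$ iterations. Every greedy choice is unique, including those at the optimum.*
2. *All gaps and initial errors are at most $1/2$. The smallest positive gap $g_0$ is at least $cH^{-3}$.*

**Theorem 4.4.** *Let the rewards be i.i.d., either $N(0,\sigma^2)$ or uniform on $[-\sigma,\sigma]$.*

*(a) There are $m_0(\gamma)$ and $a(\gamma)>0$ such that, for $m\ge m_0$ and $\sigma m^{-a}\le\Delta\le\sigma$, some MDP with $m$ actions satisfies*

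$$K(\Delta)\ge\frac{cH}{\log^6H}\,\Psi$$

*with probability at least $1-m^{-2}$. For $\Delta=\sigma$, the bound $cH\sqrt{\log m}/\log^6H$ also holds for the run from a policy fixed before the rewards are drawn.*

*(b) For $\sigma=1$ and every $k\ge1$, there are an MDP with at most two actions per state, a fixed starting policy and a state $s$ with $\mathbf E\,e_k(s)\ge e^{-C_\gamma k^2}$.*

By part (b), the expected error admits no size-independent bound of the form $\exp(-c(1+q)^k)$ with $q>0$.

**When a Warm Start Helps.** Fix $\gamma$ and $\sigma$. If $\log(\sigma/\Delta)=O(\sqrt{\log m})$, the smoothed complexity has the same order as from an arbitrary start. Beyond this threshold it decreases as $\log m/\log(\sigma/\Delta)$. It becomes bounded once $\Delta$ is polynomially small in $m$.

Without noise, the same construction shows that the worst-case bound in Table 1 is tight up to powers of $\log H$.

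**Corollary 4.5.** *For $m\ge C\log^3H$, some MDP with $m$ actions has $K\ge c\,mH/\log^6H$.*

The proofs are in Appendices E and F.

## 5. Conclusion

For a fixed discount and noise level, the smoothed iteration complexity of Howard's rule is $\Theta(\sqrt{\log m})$, with a coefficient nearly linear in the horizon. The reason is that the Newton remainder persists only by moving to new near-ties, and each near-tie is unlikely. A gap of powers of $\log H$ remains between our bounds. The smoothed lower bound also requires $m$ to be large in terms of $\gamma$, so it does not cover every regime in which the two grow together.

# Appendix

## A. Proof of the Relations in Section 2.1

Let $\mathcal T'$ be the Bellman operator with Max's actions fixed to those of $\pi_{k+1}$. Then $\mathcal T'v^{\pi_k}=\mathcal Tv^{\pi_k}\ge v^{\pi_k}$. Iterating the monotone contraction $\mathcal T'\le\mathcal T$ gives

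$$v^*\ge v^{\pi_{k+1}}\ge\mathcal Tv^{\pi_k}\ge v^{\pi_k}.$$

For $x=\pi_k(s)$, the definition of the gap gives

$$e_k(s)=\pm g(x)+\gamma P_xe_k,$$

with $+$ at Max states and $-$ at Min states. Since $e_k\ge0$, the last two relations in (1) follow.

At a Min state, the same identity gives $e_{k+1}(s)\le e_k(s)\le\gamma P_xe_k$. At a Max state, $e_{k+1}(s)\le v^*(s)-\mathcal Tv^{\pi_k}(s)\le\gamma P_{\pi^*(s)}e_k$. ∎

## B. Proof of Proposition 3.1

Call $G$ geometric if $\Pr(G=i)=(1-\gamma)\gamma^i$ for $i\ge0$. Then $J_\pi^{-1}/H$ is the kernel of playing $\pi$ for $G$ steps. By (1) and $\gamma^LH\le1/2$,

$$u_{k+L}\le e_{k+L}\le\tfrac12\,P_{\omega_{k+L-1}}\cdots P_{\omega_k}\,(J_{\pi_k}^{-1}/H)\,u_k. \tag{2}$$

Construct a walk from $s$ in $j$ legs, using independent geometric variables $G_1,\dots,G_j$.

- Leg 1 plays $\pi_{(j-1)L}$ for $G_1$ steps.
- For $i\ge2$, put $k=(j-i)L$. Leg $i$ plays $\omega_{k+L-1},\dots,\omega_k$ once each, and then $\pi_k$ for $G_i$ steps.

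By (1) this walk is admissible. Let $X_i$ be the endpoint of leg $i$ and $U_i=u_{(j-i)L}(X_i)\in[0,\delta]$. Then $e_{(j-1)L}(s)\le H\,\mathbf EU_1$.

Write $\mathbf E_i$ for expectation given the first $i$ legs. By (2),

$$U_i\le\tfrac12\mathbf E_iU_{i+1}\le\tfrac12U_i+\tfrac12\mathbf E_i\big[U_{i+1}\mathbf 1\{U_{i+1}>U_i\}\big].$$

Hence $U_i\le\mathbf E_i[U_{i+1}\mathbf 1\{U_{i+1}>U_i\}]$, and iterating gives

$$\mathbf EU_1\le\delta\Pr(0<U_1<\dots<U_j).$$

On this event the $U_i$ are the gaps of $j$ distinct marked actions owned by visited states.

If $\sum_iG_i\le t$, the walk visits at most $jL+t$ states. Since $\mathbf E\gamma^{-G/2}=1+\sqrt\gamma\le2$, Markov's inequality gives

$$\Pr\Big(\sum_iG_i>t\Big)\le2^j\gamma^{t/2}\le2^je^{-t/(2H)}. \qquad∎$$

## C. Proof of Proposition 3.4

**Lemma C.1.** *Suppose the rewards are independent with densities at most $\phi$. Then $j$ given distinct actions are all marked with probability at most $(\phi\delta)^j$. Also, $\pi^*$ is almost surely unique.*

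*Proof.* If the given actions include all actions of some state, they cannot all be marked. Otherwise delete them, and let $v'$ be the value of the remaining game. It is independent of the deleted rewards. If all the given actions are marked, then $v^*=v'$. Each deleted reward then lies in an interval of length $\delta$ determined by $v'$, which proves the bound.

If a state owns two zero-gap actions, deleting one leaves $v^*$ unchanged. Its reward then equals a function of the other rewards, which has probability zero. ∎

**Part (a).** Any walk gives a path of $T$ states at most $A^T$ times its probability under uniformly random actions. The uniform walk is independent of the rewards, and its first $T$ states own at most $AT$ actions. Apply Lemma C.1 to each of the at most $(AT)^j$ subsets of size $j$.

**Part (b).** Let $\Phi$ be the standard normal distribution function.

*Step 1. Condition on the optimum.* Write $r(x)=\bar r(x)\pm\sigma Z_x$, with $+$ for Max and $-$ for Min. Fix a profile $\pi$ and its rewards. These determine $v^\pi$. Up to a null set, the event $\pi^*=\pi$ then has the form $\{Z_x<\tau_x\text{ for all }x\notin\pi\}$, with thresholds determined by $v^\pi$. On this event $g(x)=\sigma(\tau_x-Z_x)$.

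Let $\mathcal F$ be generated by $\pi^*$ and its rewards. Given $\mathcal F$, the other actions are therefore marked independently, with probabilities

$$q_x=\frac{\Phi(\tau_x)-\Phi(\tau_x-\eta)}{\Phi(\tau_x)},\qquad\eta=\delta/\sigma .$$

Let $\mathcal E\in\mathcal F$ be the event that $\prod_x\Phi(\tau_x)\ge e^{-\ell}$ at every state, where the product runs over that state's suboptimal actions.

To bound its probability, fix an action $x_0$ and delete the other actions of $s(x_0)$. The value of the reduced game defines thresholds $\tau'_x$ for the deleted actions, independent of their rewards. Up to a null set, $x_0\in\pi^*$ exactly when all $Z_x<\tau_x'$, and then $\tau_x=\tau'_x$. Given the remaining rewards, this has probability $\prod_x\Phi(\tau'_x)$. So the probability that $x_0\in\pi^*$ and the product at $s(x_0)$ is below $e^{-\ell}$ is at most $e^{-\ell}$. Summing over $x_0$ gives $\Pr(\mathcal E^c)\le me^{-\ell}$.

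*Step 2. Bound the expected number of marks at a state.* Put $R=2\sqrt\ell$, so $\eta\le1/R$. On $\mathcal E$, each state satisfies $\sum_x(1-\Phi(\tau_x))\le\ell$, and all $\tau_x\ge-R$.

If $|\tau_x|\le R$, the density $\Phi'$ varies by a factor of at most $e^4$ on $[\tau_x-1/R,\tau_x+1/R]$. Hence

$$\Phi(\tau_x)-\Phi(\tau_x-\eta)\le e^4\eta R\min\{\Phi(\tau_x),1-\Phi(\tau_x)\},$$

and so $q_x\le2e^4\eta R(1-\Phi(\tau_x))$. If $\tau_x>R$, then $q_x\le2\eta\,\Phi'(R-1/R)\le\eta/m$. Thus on $\mathcal E$ every state satisfies

$$\sum_xq_x\le q:=C\ell^{3/2}\eta .$$

*Step 3. Sum over discovery sequences.* Let $P_*=P_{\pi^*}$. Fix the marks and an admissible walk with $T$ states. List the marked actions in the order in which their owners are first visited, breaking ties by a fixed rule.

Before its first discovery the walk follows $\pi^*$. So a given marked action $x$ comes first with probability at most $\sum_{t<T}P_*^t(s,s(x))$.

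Now condition on the history up to the discovery of $x_1,\dots,x_i$, where $i<j$. Until the next discovery, every action played is optimal or is one of $x_1,\dots,x_i$. Either none of the latter is played, or the last one played is some $x_l$, at one of at most $T$ times. So $x$ comes next with probability at most

$$\sum_{t<T}\Big[P_*^t(s(x_i),s(x))+T\sum_{l\le i}(P_{x_l}P_*^t)(s(x))\Big].$$

Each of these bounds is $\mathcal F$-measurable and does not depend on the walk. As a function of the state $s(x)$, each sums to at most $jT^2$.

Let $w(x_1,\dots,x_j)$ be the product of the $j$ bounds. Then

$$W_{j,T}(s)\le\sum_{x_1,\dots,x_j\text{ distinct}}w(x_1,\dots,x_j)\,\mathbf 1\{\text{all are marked}\}.$$

Taking the expectation given $\mathcal F$ replaces the indicator by $\prod_iq_{x_i}$. Summing over $x_j$, then $x_{j-1}$, and so on gives at most $(jT^2q)^j$ on $\mathcal E$. ∎

## D. Proofs of Theorems 4.1 and 4.2

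**Theorem 4.1.** Fix an integer $1\le j\le3\ell$. Set $t=\lceil2H(j+\ell)\rceil$ and $T=jL+t$, so that $2^je^{-t/(2H)}\le e^{-\ell}$. Choose $\Lambda=(CH\ell)^5$ to exceed $2H$, $2\sqrt\ell$ and the coefficient of $\delta/\sigma$ in Proposition 3.4(b). Put

$$\delta=\sigma e^{-2\ell/j}/\Lambda,$$

so that $\mathbf E[W_{j,T}(s)\mathbf 1_{\mathcal E}]\le e^{-2\ell}$. Each of the following events has probability at most $me^{-\ell}=1/(4m^2)$:

- $\mathcal E$ fails.
- $\mathcal E$ holds and $W_{j,T}(s)>e^{-\ell}$ for some $s$ (Markov's inequality).
- Some gap lies in $(0,\sigma e^{-\ell}]$ (Lemma C.1).
- Some $|Z_x|$ exceeds $\sqrt{2\ell}$.

Suppose none occurs. Once the error is at most $\delta$, Proposition 3.1 shows that $(j-1)L$ further iterations reduce it to at most $2H\delta e^{-\ell}\le\sigma e^{-\ell}$. By (1), this forces $u_k=0$ and hence $e_k=0$. Since $\|e_k\|_\infty\le e^{-k/H}\|e_0\|_\infty$, for every $\Delta$ we obtain

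$$K(\Delta)\le\Big\lceil H\Big(\log\frac{\Lambda\Delta}{\sigma}+\frac{2\ell}{j}\Big)_+\Big\rceil+(j-1)L. \tag{3}$$

Every policy has error at most $2H(1+\sqrt{2\ell})$. Using this value of $\Delta$ and $j=\lceil\sqrt{\ell/\log H}\rceil$ in (3) proves the first claim. Because $K\le mL$ always, the failure events add at most $L/m$ to $\mathbf EK$.

For the second claim let $D=\log(\sigma/\Delta)$. If $D\le\sqrt{\log m}$, the same $j$ suffices. Otherwise $D\ge2\log\Lambda$ for $m\ge m_0(\gamma)$, and we take $j=\lceil4\ell/D\rceil$. The first term of (3) then vanishes, and the second is at most $4L\ell/D\le CH\log H\cdot\Psi$. ∎

**Theorem 4.2.** After $\lceil k/2\rceil$ iterations every run has error at most $\delta=2He^{-k/(2H)}$. Apply Propositions 3.1 and 3.4(a) from that point, with

$$j=\lfloor k/(2L)\rfloor+1,\qquad t=\lfloor k^2/(8HL\log A)\rfloor,\qquad T=jL+t .$$

With implied constants depending only on $\gamma,A,\phi$,

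$$A^T(AT\phi\delta)^j\le e^{-k^2/(8HL)+O(k\log(k+1))},\qquad 2^je^{-t/(2H)}\le e^{-k^2/(16H^2L\log A)+O(k)} .$$

This proves the first claim.

If $K>k$, then for any $\eta>0$ either some gap lies in $(0,\eta]$, or some run has $e_k(s)>\eta$ at some state. Taking $\eta=e^{-c'k^2/2}$ gives $\Pr(K>k)\le m(\phi+C')e^{-c'k^2/2}$. Capping this bound at one and summing over $k$ proves the second claim, after enlarging $C'$. ∎

## E. Proof of Proposition 4.3

**Step 1. The counter.** For $d\ge1$ put $N=2d+2$, $\theta=1/(2d)$, $\Sigma_1=0$ and

$$B_i=(1+2\theta)\Sigma_i+4N,\qquad\Sigma_{i+1}=\Sigma_i+B_i,\qquad p_i=\theta(\Sigma_i+N+1).$$

Let $V=\Sigma_{d+1}$, so $4N\le V\le7N2^d$, and let $\epsilon=\theta/(3V)$. Put $\rho_0=0$ and $\rho_t=2(t-N-1)\in[-2N,-2]$ for $1\le t\le N$.

The MDP is undiscounted. It has lane states $z_0,\dots,z_N$, bits $y_1,\dots,y_d$ and a terminal state $y_{d+1}$ of value $0$. Its $O(d^3)$ actions are:

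| State | Action | Reward | Transition |
|---|---|---|---|
| $z_t$ | jump$(j)$, $1\le j\le d+1$ | $\rho_t$ | to $y_j$ |
| $z_t$, $t\ge1$ | chain | $1$ | to $z_{t-1}$ |
| $y_i$ | on$(j)$, $j>i$ | $\epsilon B_i$ | to $y_j$ with probability $\epsilon$, else stay |
| $y_i$ | off$(j,t)$, $j>i$, $0\le t\le2i$ | $-p_i$ | to $z_t$ with probability $\theta$, else to $y_j$ |

Under any policy, a pass through the lane takes at most $N+1$ steps. A pass through the bits takes at most $d/\epsilon$ steps on average, and returns to the lane with probability at most $d\theta=1/2$. The expected lifetime is therefore at most

$$\bar\mu=2(N+1+d/\epsilon)\le Cd^32^d .$$

**Step 2. Policies that represent numbers.** Let $I\subseteq\{1,\dots,d\}$. For $0\le i\le d$, let $\nu(i)$ be the least element of $I\cup\{d+1\}$ above $i$, and let $M_i=\sum_{l\in I,\,l>i}B_l$. A policy *represents $I$ with front $f$* if:

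- $z_t$ plays chain for $1\le t\le f$, and jump$(\nu(0))$ otherwise;
- $y_i$ plays on$(\nu(i))$ for $i\in I$, and off$(\nu(i),t_i)$ with some pointer $t_i$ for $i\notin I$.

Its values are

$$v(z_t)=\begin{cases}M_0+t,&t\le f,\\ M_0+\rho_t,&t>f,\end{cases}\qquad v(y_i)=\begin{cases}M_i+B_i,&i\in I,\\ M_i+\theta(v(z_{t_i})-M_i)-p_i,&i\notin I.\end{cases} \tag{4}$$

For $i\notin I$ we have $M_0-M_i\le\Sigma_i$, and so $-V\le v(y_i)<M_i$. Consequently $y_{\nu(i)}$, which has value $M_i$, is the unique best state among $y_{i+1},\dots,y_{d+1}$. All greedy actions therefore keep their target bit.

The *advantage* of an action is its one-step value minus the value of its state. The advantage of on$(j)$ at $y_i$ is

$$\epsilon\big(B_i+v(y_j)-v(y_i)\big)\le2\epsilon V<\theta. \tag{5}$$

A greedy step has the following effects, and all comparisons are strict.

1. *The front moves to $\min\{f+1,N\}$.* At $z_t$, the best jump is worth $M_0+\rho_t$. Chain is worth $M_0+t$ if $t\le f+1$, and $M_0+\rho_t-1$ otherwise.
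2. *A bit in $I$ stays on.* Its off-actions are worth less than $M_i+\theta B_i$.
3. *A bit outside $I$ moves its pointer to $\min\{f,2i\}$, or turns on if the pointer is already there.* That pointer is the unique best one. Moving to it has advantage at least $\theta$, which exceeds (5). If no move is needed, on$(\nu(i))$ wins because its advantage is positive.

**Step 3. One increment.** Call a representing policy *fresh* if $f=0$ and all pointers are at least $1$. Start from a fresh policy for $I\ne\{1,\dots,d\}$, and let $h$ be the least index outside $I$.

By Step 2, after $f$ iterations, for $1\le f\le2h+1$, the front is $f$ and all pointers equal $f-1$. In the next iteration bit $h$ turns on, the other pointers move to $2h+1$, and the front becomes $2h+2\le N$.

No other state now leads to $y_h$. All other values are thus still given by (4) with the old set $I$, and (5) still holds. Since $M_0=M_h+\Sigma_h$,

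$$v(y_h)=M_h+B_h=M_0+2\theta\Sigma_h+4N,$$

so $y_h$ is the unique best bit. The following iteration acts as follows.

- Every lane state plays jump$(h)$. This is worth at least $M_0+2N$, while chain is worth at most $M_0+N$.
- Every bit $i<h$ plays off$(h,2i)$. This is its unique best off-action, and it is worth at least
$$(1-\theta)v(y_h)+\theta M_0-p_i\ge M_0+\theta\Sigma_h+2N-p_i\ge M_0+1 .$$
As $v(y_i)\le M_0$, its advantage exceeds (5).
- Bit $h$ and the higher bits in $I$ stay on, by the comparison in item 2.
- The remaining bits move their pointers to $2h+2$, as in item 3.

The result is a fresh policy for $(I\cup\{h\})\setminus\{1,\dots,h-1\}$, the binary successor of $I$.

Let $\pi^\circ$ be fresh for $I=\emptyset$. Then PI performs $2^d-1$ increments, advances the front to $N$ and stops. It takes at least $2^d$ iterations, and every greedy choice is unique.

At the optimum, unused on-actions have gap at least $\epsilon$, and all other unused actions have gap at least $1$. All gaps and initial errors are $O(V)$.

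**Step 4. Rescaling.** Choose the largest $d$ with $\bar\mu\le H/2$. Then

$$d\le C\log H,\qquad 2^d\ge cH/\log^3H,\qquad V\le1/\epsilon\le H .$$

We apply the Hoffman–Veinott transformation (Veinott, 1969). For nonterminal $s$, let $\mu(s)\in[1,H/2]$ be the maximal expected lifetime. Every action $x$ at $s$ satisfies $P_x\mu\le\mu(s)-1\le\gamma^2\mu(s)$. On nonterminal states, replace its transition row and reward by

$$Q_x(s')=P_x(s')\mu(s')/\mu(s)\qquad\text{and}\qquad r(x)/\mu(s).$$

The new rows have mass at most $\gamma^2$. All values and action values at $s$ are divided by $\mu(s)$, so the run is unchanged. Dividing all rewards by $CV$ now gives property 2.

If no $d\ge1$ qualifies, then $H$ is bounded by an absolute constant. In that case use the *trivial gadget*: one state with two terminating actions, of rewards $0$ and $-1/2$. ∎

## F. Proofs of Theorem 4.4 and Corollary 4.5

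In an MDP, the error of a policy $\pi$ is $J_\pi^{-1}g_\pi$, and the greedy step minimizes $g(x)+\gamma P_xe_k$. The run therefore depends on the rewards only through the gaps. It is unchanged when all gaps are scaled by a common factor. The same holds for the gadget, with $Q_x$ in place of $\gamma P_x$.

The gadget's run involves finitely many strict comparisons. So there is $\zeta=\zeta(\gamma)\in(0,1/2]$ such that multiplying each gap by its own factor in $[1-\zeta,1]$ also preserves the run.

**Step 1. Running gadgets in sequence.** A *tower* consists of $n$ copies of the gadget and an absorbing sink with one action. An action $x$ in copy $i$ moves within its copy according to $Q_x/\gamma$, which has mass at most $\gamma$. If $i\ge2$ and $x\notin\pi^\circ$, it moves with probability $1-\gamma$ to a uniformly random state of copy $i-1$. All remaining probability goes to the sink.

Let $\xi=\gamma(1-\gamma)g_0/(2b)$, so $\log(1/\xi)\le C\log H$. Call the tower *tuned* if every gap in copy $i$ equals the corresponding gadget gap times a factor in $\Delta\xi^{i-1}[1-\zeta,1]$.

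Start a tuned tower from $\pi^\circ$ in every copy. While copy $i$ plays $\pi^\circ$, its errors are at most $\Delta\xi^{i-1}/2$. If copy $i-1$ plays any suboptimal action, then every $x\notin\pi^\circ$ in copy $i$ satisfies

$$g(x)+\gamma P_xe_k\ge\gamma(1-\gamma)\frac{\Delta\xi^{i-2}g_0}{2b}=\Delta\xi^{i-1}.$$

Copy $i$ therefore does not change. Once copies $1,\dots,i-1$ are optimal, their errors vanish, and copy $i$ runs exactly as the gadget does. By induction, a tuned tower takes $n\kappa$ iterations, from an initial error of at most $\Delta$.

For Corollary 4.5, take $n=\lfloor(m-1)/b\rfloor$ and set each reward to minus its prescribed gap. Here and below, isolated absorbing states bring the number of actions to exactly $m$.

**Step 2. The probability of being tuned.** Let $\Delta\le\sigma$ and $D=\log(\sigma/\Delta)$. Both reward distributions have density at least $1/(5\sigma)$ on $[-\sigma,\sigma]$.

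Let $\pi^\bullet$ play the gadget's optimal policy in every copy. Require each of its rewards to lie in $[-\sigma/(4H),\sigma/(4H)]$. Then $v=v^{\pi^\bullet}$ satisfies $\|v\|_\infty\le\sigma/4$.

For every other action, require $v(s(x))-r(x)-\gamma P_xv$ to lie in its prescribed positive interval. This makes $\pi^\bullet$ optimal and the tower tuned. Given $v$, the requirement in copy $i$ confines $r(x)$ to a subinterval of $[-\sigma,\sigma]$ of length at least $\zeta g_0\Delta\xi^{i-1}$. By independence,

$$\Pr(\text{tuned})\ge\exp\left(-C_\gamma n-nbD-n^2b\log(1/\xi)\right). \tag{6}$$

**Step 3. Conclusion.** For part (a), take $n=\lfloor c\Psi/\log^3H\rfloor$ with $c$ small. For $a(\gamma)$ small and $m_0(\gamma)$ large, we have $n\ge1$. Since $\Psi D\le\log m$ and $\Psi^2\le\log m$, the right side of (6) is then at least $m^{-1/2}$.

Take $\lfloor m/(nb+1)\rfloor\ge m^{2/3}$ disjoint towers. With probability at least $1-\exp(-m^{1/6})\ge1-m^{-2}$, one of them is tuned. Starting from $\pi^\circ$ in that tower and from the optimal policy elsewhere gives

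$$K(\Delta)\ge n\kappa\ge cH\Psi/\log^6H .$$

The policy that plays $\pi^\circ$ in every copy of every tower is fixed in advance, and its run also takes at least $n\kappa$ iterations.

For part (b), use one tower of $k+1$ trivial gadgets, with $\Delta=\sigma=1$. By (6) it is tuned with probability at least $e^{-C_\gamma k^2}$. In that event its last copy still has error at least $\xi^k/4$ after $k$ iterations. Enlarging $C_\gamma$ gives the claim. ∎
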